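\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\MISE}{\operatorname{MISE}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{Exact optimal designs for periodic nonparametric regression with correlated data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine exact optimal designs for estimating a periodic regression function from observations with stationary correlated errors. For a Mat\'ern or squared exponential prior, the equidistant design is shown to be the unique minimizer of the mean integrated squared error among all designs and all estimators. This holds for every sample size, smoothness, length scale and noise level. The errors may be absent, independent, or correlated and at least as rough as the signal. We also prove that the equidistant design is exactly minimax over Sobolev balls for linear series estimators with at most $n/2$ terms, simultaneously for a large class of error covariances. Both results rest on sharp bounds for the information which $n$ observations contain about the Fourier coefficients. These bounds are derived from a maximum principle for a discrete heat equation.
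\end{abstract}

\section{Introduction}\label{sec1}

In the nonparametric regression model
\begin{equation}\label{model}
Y_{t_j}=f(t_j)+\varepsilon_{t_j},\qquad j=1,\dots,n,
\end{equation}
the accuracy of any estimate of $f$ depends on the points $t_1,\dots,t_n$. For independent errors their choice is well understood as $n\to\infty$ [see M\"uller (1984), Biedermann and Dette (2001) or Efromovich (2008)]. If, in addition, $f$ is a trigonometric polynomial, equidistant points are optimal for finite $n$ [see Pukelsheim (2006), Chapter 9].

Much less is known for correlated errors, and for the closely related problem of minimizing the integrated error of a Gaussian process predictor [see Sacks et al.\ (1989)]. These problems are not convex. The theory initiated by Sacks and Ylvisaker (1966) is asymptotic [see Ritter (2000)]. Exact solutions are largely confined to Markovian errors and few parameters [see Dette, Kunert and Pepelyshev (2008) or Kise\v{l}\'ak and Stehl\'ik (2008)], or to band-limited signals in white noise [see Mohammadi and Marvasti (2014)]. Dette, Pepelyshev and Zhigljavsky (2013) proved that the uniform distribution is a universally optimal approximate design for a trigonometric model with a periodic covariance. That design observes the whole trajectory, so the result does not compare designs with $n$ points.

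The design problem for series estimators with correlated errors was posed by Dette, Schorning and Konstantinou (2018). They replaced the mean integrated squared error by a criterion derived from a continuous time oracle and minimized it numerically. For the exponential kernel the resulting designs were close to equidistant and hardly depended on the correlation parameter.

Here we solve the original discrete problem for periodic signals and errors under explicit conditions on the two covariances. The closest exact results concern simpler criteria. Cohn and Kumar (2007) showed that equidistant points minimize the energy $\sum_{i,j}K(t_i-t_j)$ for the class of kernels used below. This energy is the variance of the sum of the errors. Equidistant nodes are also optimal for integrating periodic Sobolev functions of integer order [see Zhensykbaev (1981)], and for computing the $k$th Fourier coefficient in the first order Sobolev space if $n\ge 2.7|k|+1$ [see Zhang and Novak (2019)]. Each of these results concerns one linear functional, whereas our criterion involves all Fourier coefficients and the inverse of the covariance matrix.

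Section \ref{sec2} fixes the notation and the class of kernels. In Section \ref{sec3} we bound the information about the Fourier coefficients. Section \ref{sec4} contains the main result (Theorem \ref{main}), followed by results for truncated series and the minimax risk. Section \ref{sec5} treats specific kernels and the criterion of Dette, Schorning and Konstantinou (2018). The proofs are collected in Section \ref{sec6}.

\section{The design problem for series estimation}\label{sec2}

A design consists of $n\ge2$ points $0\le t_1<\dots<t_n<1$. It is called \emph{equidistant} if $t_j=t_1+(j-1)/n$ for all $j$. Let $\varphi_x(t)=e^{2\pi\mathrm{i}xt}$ and write the real valued regression function as $f=\sum_{l\in\Z}\theta_l\varphi_l$. The errors in \eqref{model} are centered, with
$$
\mathbb{E}[\varepsilon_{t_i}\varepsilon_{t_j}]=K(t_i-t_j)+\sigma^2\delta_{ij},\qquad K=\sum_{l\in\Z}\lambda_l\varphi_l ,
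$$
where $\sigma\ge0$ and the coefficients $\lambda_l=\lambda_{-l}\ge0$ are summable. For $x\in\mathbb{R}$ put
$$
e_x=n^{-1/2}(\varphi_x(t_1),\dots,\varphi_x(t_n))^T,\qquad y=n^{-1/2}(Y_{t_1},\dots,Y_{t_n})^T .
$$
For fixed $f$, the vector $y$ has mean $\sum_l\theta_le_l$ and covariance matrix
$$
\Sigma=\sum_{l\in\Z}\lambda_le_le_l^*+\frac{\sigma^2}{n}I .
$$
A \emph{linear series estimator of order $m$} has the form
\begin{equation}\label{est}
\hat f=\sum_{|k|\le m}\hat\theta_k\varphi_k,\qquad \hat\theta_k=\mu_k^*y,\qquad \mu_{-k}=\overline{\mu_k}\in\mathbb{C}^n,
\end{equation}
and uses $J=2m+1$ basis functions. For $m=\infty$ we obtain all linear estimators with values in $L^2([0,1])$. The problem is to minimize
$$
\MISE(\hat f)=\mathbb{E}\Big[\int_0^1(\hat f(t)-f(t))^2dt\Big]
$$
jointly in the weights $\mu_k$ and the design.

For a summable sequence $\lambda$ we write $\lambda^{[n]}_k=\sum_{j\in\Z}\lambda_{k+jn}$. For an equidistant design the vectors $e_0,\dots,e_{n-1}$ are orthonormal and
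$$
\Sigma e_k=v_ke_k,\qquad v_k=\lambda_k^{[n]}+\sigma^2/n .
$$
Thus $v_k$ is the variance of the empirical Fourier coefficient $\tilde\theta_k=e_k^*y$ at such a design.

Let $\mathcal K$ denote the class of kernels
\begin{equation}\label{classK}
K(t)=\sum_{N=0}^\infty c_N\cos^{2N}(\pi t),\qquad c_N\ge0,\qquad \sum_Nc_N<\infty,
\end{equation}
with $c_N>0$ for infinitely many $N$. For these kernels all $\lambda_l$ are positive, so $\Sigma$ is nonsingular. By Bernstein's theorem, $\mathcal K$ contains every nonconstant completely monotone function on $[0,\infty)$ of the squared chordal distance $4\sin^2(\pi t)$. By formula \eqref{jacobi2} below, it also contains every nonzero kernel with summable coefficients of the form
\begin{equation}\label{mix}
\lambda_l=\int_{(0,\infty)}e^{-al^2}\rho(da).
\end{equation}
We call such a kernel a \emph{Gaussian mixture} with (nonnegative) mixing measure $\rho$. The periodic Mat\'ern, exponential and squared exponential kernels are of this type.

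\section{Information about the Fourier coefficients}\label{sec3}

Define $I_k=e_k^*\Sigma^{-1}e_k$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\operatorname{Var}(\mu^*y)=\mu^*\Sigma\mu\ge|\mu^*e_k|^2/I_k\qquad(\mu\in\mathbb{C}^n),
\end{equation}
so upper bounds for $I_k$ restrict all linear estimators, biased or not. An equidistant design has $I_k=1/v_k$.

\begin{theorem}\label{info}
Let $K\in\mathcal K$ and $\sigma\ge0$. Every design with $n$ points satisfies
\begin{align}
I_k&\le 1/v_k &&\text{if } 4|k|\le n,\label{infoa}\\
\sum_{|k|\le m}v_k^2I_k&\le\sum_{|k|\le m}v_k &&\text{if } 2m+1\le n.\label{infob}
\end{align}
In each of these inequalities equality holds if and only if the design is equidistant.
\end{theorem}

\begin{remark}{\rm
The range in \eqref{infoa} cannot be enlarged. For every $k$ with $n/4<|k|\le n/2$ the inequality fails for some exponential kernel and some design (see Section \ref{sec52}). By \eqref{infob}, a gain at a frequency below $n/2$ is always paid for at lower frequencies.}
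\end{remark}

\section{Optimality of the equidistant design}\label{sec4}

\subsection{The full series}\label{sec41}

Let $f$ be a centered stationary process, uncorrelated with the errors, with covariance kernel $K_f=\sum_ls_l\varphi_l$. Its coefficients $\theta_l$ are uncorrelated with $\mathbb{E}|\theta_l|^2=s_l$, and the MISE now includes the expectation over $f$. This is the setting of Gaussian process regression. It also describes an oracle which knows the moduli $|\theta_l|^2=s_l$ of a fixed function, when the risk is averaged over all translates of that function. Put
$$
\Gamma=\Sigma+\sum_ls_le_le_l^*,\qquad W=\sum_ls_l^2e_le_l^*,\qquad V_k=s_k^{[n]}+v_k .
$$
For a given design the best linear estimator of $\theta_k$ is $s_ke_k^*\Gamma^{-1}y$. Its mean squared error is $s_k-s_k^2e_k^*\Gamma^{-1}e_k$, and therefore
\begin{equation}\label{risk}
\min_{\hat f\text{ linear}}\MISE(\hat f)=\sum_ls_l-\tr(\Gamma^{-1}W).
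\end{equation}

For two measures on the real line we write $\rho\preceq\rho'$ if they have densities $g,g'$ with respect to a common measure such that
$$
g(b)g'(a)\le g(a)g'(b)\qquad\text{for all }a<b .
$$
This is the likelihood ratio order. For mixing measures it means that the first kernel is at least as rough as the second. The zero measure satisfies $0\preceq\rho'$ for every $\rho'$.

\begin{theorem}\label{main}
Let $\sigma\ge0$, and let $K_f$ and $K$ be Gaussian mixtures with mixing measures $\rho_f\ne0$ and $\rho_\varepsilon$ (possibly zero) such that
\begin{equation}\label{order}
\rho_\varepsilon\preceq\rho_f\preceq\rho_f*\rho_f .
\end{equation}
Then for every $n\ge2$, every design with $n$ points and every linear estimator,
\begin{equation}\label{bound}
\MISE(\hat f)\ \ge\ \sum_{l\in\Z}\Big(s_l-\frac{s_l^2}{V_l}\Big).
\end{equation}
Equality holds if and only if the design is equidistant and $\hat f=\sum_l(s_l/V_l)\tilde\theta_l\varphi_l$ almost surely. If $f$ and the errors are jointly Gaussian, the same is true in the class of all estimators.
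\end{theorem}

Condition \eqref{order} involves neither $n$ nor the variances of the signal and the errors. It is verified in Section \ref{sec51} for the following cases.

\begin{corollary}\label{cormat}
Let $\gamma>0$, $\gamma'\ge0$ and $\sigma\ge0$. The equidistant designs are the only optimal designs, for every $n\geq2$, in each of the cases
\begin{itemize}
\item[(a)] $s_l=\gamma(L^2+4\pi^2l^2)^{-\alpha}$ and $\lambda_l=\gamma'(L'^2+4\pi^2l^2)^{-\alpha'}$, where $\frac12<\alpha'\le\alpha$ and $0<L\le L'$;
\item[(b)] $s_l=\gamma e^{-al^2}$ and $\lambda_l=\gamma'e^{-a'l^2}$, where $0<a'\le a$.
\end{itemize}
\end{corollary}

\begin{remark}\label{rem41}{\rm ~
\begin{itemize}
\item[(1)] The choice $\gamma'=0$ gives Mat\'ern and squared exponential regression with independent errors of any variance. The choice $\gamma'=\sigma=0$ gives kriging from exact function values.
\item[(2)] If $\sigma>0$, the bound \eqref{bound} extends by continuity to designs with replicated points.
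\item[(3)] The proof also gives $\det\Gamma\le V_0V_1\cdots V_{n-1}$ under the sole assumption $K_f+K\in\mathcal K$. In the Gaussian case the equidistant design therefore maximizes the entropy of the data.
\item[(4)] The first relation in \eqref{order} cannot simply be omitted (see Section \ref{sec51}). The second is used only in Lemma \ref{lemlr}, and we do not know whether it is needed.
\end{itemize}}
\end{remark}

\subsection{Truncated series}\label{sec42}

For a series with at most $n$ terms, Theorem \ref{info} can be applied directly and \eqref{order} is not required.

\begin{corollary}\label{cortrunc}
Let $J=2m+1\le n$.
\begin{itemize}
\item[(a)] In the setting of Section \ref{sec41} let $K_f+K\in\mathcal K$ and $s_0>0$. Assume that $4m\le n$, or that $s_k/V_k$ is nonincreasing in $k=0,\dots,m$. Then every design and every estimator \eqref{est} satisfy
$$
\MISE(\hat f)\ge\sum_ls_l-\sum_{|k|\le m}s_k^2/V_k .
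$$
\item[(b)] Let $K\in\mathcal K$. Every estimator \eqref{est} which is unbiased for trigonometric polynomials of degree $m$ has integrated variance at least $\sum_{|k|\le m}v_k$.
\end{itemize}
Each bound is attained at the equidistant designs and at no other design.
\end{corollary}

\subsection{Minimax designs}\label{sec43}

We return to a fixed regression function and assume only that it belongs to the Sobolev ball
$$
\mathcal F(\beta,Q)=\Big\{f:\ \sum_l|l|^{2\beta}|\theta_l|^2\le Q\Big\},\qquad \beta>\tfrac12,\quad Q>0 .
$$
The risk now contains the worst case truncation and aliasing bias.

\begin{theorem}\label{minimax}
Consider any design and any estimator \eqref{est} with $J=2m+1$ terms. Put $\eta_k=\mu_k^*e_k$, and let $\check f=\sum_{|k|\le m}\eta_k\tilde\theta_k\varphi_k$ be computed from observations at $0,1/n,\dots,(n-1)/n$. Assume that $\beta\ge1$ and $n\ge2J$, or that $\beta>\frac12$ and $n\ge3J$. Then
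$$
\sup_{f\in\mathcal F(\beta,Q)}\MISE(\check f)\ \le\ \sup_{f\in\mathcal F(\beta,Q)}\MISE(\hat f)
$$
for all $K\in\mathcal K$, $\sigma\ge0$ and $Q>0$. The inequality is strict if the right hand side is finite and the original design is not equidistant.
\end{theorem}

The estimator $\check f$ does not depend on $K$, $\sigma$, $\beta$ or $Q$. None of these quantities has to be known in order to choose the minimax design for estimators of the form \eqref{est}.

\section{Examples}\label{sec5}

\subsection{Mat\'ern and squared exponential kernels}\label{sec51}

The coefficients $(L^2+4\pi^2l^2)^{-\alpha}$ belong to the periodized Mat\'ern kernel of smoothness $\alpha-\frac12$ [see Guinness and Fuentes (2016)]. The mixing density is proportional to $a^{\alpha-1}e^{-aL^2/(4\pi^2)}$, and convolution with itself replaces $\alpha$ by $2\alpha$. The two density ratios in \eqref{order} are therefore proportional to
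$$
a^{\alpha-\alpha'}e^{a(L'^2-L^2)/(4\pi^2)}\qquad\text{and}\qquad a^{\alpha}.
$$
Both are nondecreasing, which proves Corollary \ref{cormat}(a). In case (b) the three measures are point masses at $a'\le a<2a$. More generally, $\rho_f\preceq\rho_f*\rho_f$ holds whenever $\rho_f$ has a log-concave density $g$, since then $g(b)g(a-z)\le g(a)g(b-z)$ for $a<b$ and $z\ge0$.

If the errors are much smoother than the signal, nearby observations can be used to cancel them. Take $n=2$, $t=t_2-t_1$, $\sigma=0$, $s_l=\gamma e^{-l^2}$ and $\lambda_l=e^{-a'l^2}$. Both $\Gamma$ and $W$ have eigenvectors $(1,\pm1)^T$, and
$$
\lim_{a'\to\infty}\lim_{\gamma\to0}\ 2e^{-a'}\gamma^{-2}\tr(\Gamma^{-1}W)=\sum_le^{-2l^2}\frac{\sin^2(\pi lt)}{\sin^2(\pi t)} .
$$
This limit is larger for small $t$ than for $t=\frac12$. Hence the equidistant design need not be optimal if the first relation in \eqref{order} fails.

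\subsection{The exponential kernel}\label{sec52}

Let $K(t)=\sum_{j\in\Z}e^{-L|t+j|}$ and $\sigma=0$, so that $\lambda_l=2L/(L^2+4\pi^2l^2)$. Put $t_{n+1}=t_1+1$ and $\Delta_j=t_{j+1}-t_j$. The number $I_k$ is the minimal squared reproducing kernel norm $\frac1{2L}\int_0^1|\dot g+Lg|^2dt$ of a periodic function $g$ interpolating $\varphi_k$ at the design points. Minimizing on each interval gives
\begin{equation}\label{ou}
I_k=\sum_{j=1}^n\frac{|\varphi_k(t_{j+1})-e^{-L\Delta_j}\varphi_k(t_j)|^2}{1-e^{-2L\Delta_j}}
=\sum_{j=1}^n\frac{\cosh(L\Delta_j)-\cos(2\pi k\Delta_j)}{\sinh(L\Delta_j)} .
\end{equation}
Suppose that $n/4<|k|\le n/2$. Move one point of an equidistant design slightly, so that the smallest gap $\Delta<1/n$ still satisfies $\cos(2\pi k\Delta)<0$. As $L\to\infty$,
$$
I_k=n+2|\cos(2\pi k\Delta)|e^{-L\Delta}(1+o(1)),\qquad 1/v_k=n+O(e^{-L/n}).
$$
Thus \eqref{infoa} fails for large $L$.

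Formula \eqref{ou} also applies to the criterion in Section 4.3 of Dette, Schorning and Konstantinou (2018), although these authors use the nonperiodic kernel $e^{-L|s-t|}$. For points $0=t_1<\dots<t_{n+1}=1$ and a vector $\Phi$ of basis functions, they minimize $\tr\{M^{(J)}(B^{(J)})^{-1}M^{(J)}\}$, where
\begin{gather*}
M^{(J)}=\frac1{2L}\int_0^1(\dot\Phi+L\Phi)(\dot\Phi+L\Phi)^*dt,\\
B^{(J)}=\sum_{j=1}^n\beta_j\beta_j^*,\qquad
\beta_j=\frac{\Phi(t_{j+1})-e^{-L\Delta_j}\Phi(t_j)}{\sqrt{1-e^{-2L\Delta_j}}}.
\end{gather*}
Take $\Phi=(\varphi_k)_{|k|\le m}$, which is unitarily equivalent to the real basis of sines and cosines. Then $M^{(J)}=\diag(1/\lambda_k)$, and the diagonal entries of $B^{(J)}$ are the numbers $I_k$. For $n\ge4m$, Theorem \ref{info} yields
$$
\tr\{M^{(J)}(B^{(J)})^{-1}M^{(J)}\}\ \ge\ \sum_{|k|\le m}\frac1{\lambda_k^2I_k}\ \ge\ \sum_{|k|\le m}\frac{v_k}{\lambda_k^2}.
$$
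At the equidistant design $B^{(J)}$ is diagonal and both inequalities are equalities. This design is therefore the unique minimizer for every $L>0$. The tables of that paper use cosines only. That criterion is not translation invariant and is not covered here.

\subsection{Brownian motion}\label{sec53}

For Brownian errors on $[0,1]$ the two matrices in the criterion are the limits of $2LM^{(J)}$ and $2LB^{(J)}$ as $L\to0$, with the row and column of the constant function deleted. Passing to the limit in \eqref{infoa} and \eqref{ou} gives
$$
\sum_{j=1}^n\frac{4\sin^2(\pi k\Delta_j)}{\Delta_j}\le4n^2\sin^2(\pi k/n)\qquad(4|k|\le n).
$$
For $n\ge4m$ the equidistant design is again optimal, and the minimal value of the criterion is $\sum_{0<|k|\le m}(2\pi k)^4/\{4n^2\sin^2(\pi k/n)\}$.

\section*{References}
\begin{small}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Biedermann, S. and Dette, H. (2001). Minimax optimal designs for nonparametric regression: a further optimality property of the uniform distribution. In \emph{mODa 6}, 13--20. Physica, Heidelberg.
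\item Cohn, H. and Kumar, A. (2007). Universally optimal distribution of points on spheres. \emph{J. Amer. Math. Soc.} 20, 99--148.
\item Dette, H., Kunert, J. and Pepelyshev, A. (2008). Exact optimal designs for weighted least squares analysis with correlated errors. \emph{Statist. Sinica} 18, 135--154.
\item Dette, H., Pepelyshev, A. and Zhigljavsky, A. (2013). Optimal design for linear models with correlated observations. \emph{Ann. Statist.} 41, 143--176.
\item Dette, H., Schorning, K. and Konstantinou, M. (2018). Optimal designs for series estimation in nonparametric regression with correlated data. arXiv:1812.05553. Published in \emph{Statist. Sinica} 31 (2021), 1643--1667.
\item Efromovich, S. (2008). Optimal sequential design in a controlled non-parametric regression. \emph{Scand. J. Statist.} 35, 266--285.
\item Guinness, J. and Fuentes, M. (2016). Isotropic covariance functions on spheres: some properties and modeling considerations. \emph{J. Multivariate Anal.} 143, 143--152.
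\item Karlin, S. (1968). \emph{Total Positivity}. Stanford University Press.
\item Kise\v{l}\'ak, J. and Stehl\'ik, M. (2008). Equidistant and D-optimal designs for parameters of Ornstein--Uhlenbeck process. \emph{Statist. Probab. Lett.} 78, 1388--1396.
\item Mohammadi, E. and Marvasti, F. (2014). Sampling and distortion tradeoffs for bandlimited periodic signals. arXiv:1405.3980.
\item M\"uller, H.-G. (1984). Optimal designs for nonparametric kernel regression. \emph{Statist. Probab. Lett.} 2, 285--290.
\item Pukelsheim, F. (2006). \emph{Optimal Design of Experiments}. SIAM, Philadelphia.
\item Ritter, K. (2000). \emph{Average-Case Analysis of Numerical Problems}. Springer, Berlin.
\item Sacks, J., Welch, W. J., Mitchell, T. J. and Wynn, H. P. (1989). Design and analysis of computer experiments. \emph{Statist. Sci.} 4, 409--423.
\item Sacks, J. and Ylvisaker, D. (1966). Designs for regression problems with correlated errors. \emph{Ann. Math. Statist.} 37, 66--89.
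\item Vyb\'iral, J. (2020). A variant of Schur's product theorem and its applications. \emph{Adv. Math.} 368, 107140.
\item Zhang, S. and Novak, E. (2019). Optimal quadrature formulas for the Sobolev space $H^1$. \emph{J. Sci. Comput.} 78, 274--289.
\item Zhensykbaev, A. A. (1981). Monosplines of minimal norm and the best quadrature formulae. \emph{Russian Math. Surveys} 36(4), 121--180.
\end{list}
\end{small}

\section{Technical details}\label{sec6}

The design is fixed throughout, and $\nu=\lfloor n/2\rfloor$. We split each covariance matrix into a low frequency part and a mixture of matrices which equal the identity at an equidistant design. Lemma \ref{lemmax} controls the inverses of these matrices, and Lemma \ref{lemdec} provides the splitting.

Inequalities between matrices refer to the Loewner order. For positive definite $A$ we have
\begin{equation}\label{var}
z^*A^{-1}z=\max_\mu\,\{2\operatorname{Re}\mu^*z-\mu^*A\mu\}.
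\end{equation}
In particular, $A\mapsto A^{-1}$ is convex. Simultaneous diagonalization shows that the midpoint inequality for two matrices is an equality only if they coincide.

\subsection{A maximum principle}

For $N=0,1,\dots$ define
$$
C_N(t)=\frac{\sin(n\pi t)}{\sin(\pi t)}\cos^N(\pi t),\qquad T_N=\frac1n\big(C_N(t_i-t_j)\big)_{i,j=1}^n .
$$
For an integer $p\ge0$ let $\mathcal B_p=\{-\frac{p-1}2,-\frac{p-3}2,\dots,\frac{p-1}2\}$, a set of $p$ points. Let $H=\diag(e^{\pi\mathrm it_j})$, so that $He_x=e_{x+1/2}$. Then
\begin{equation}\label{rec}
T_0=\sum_{x\in\mathcal B_n}e_xe_x^*,\qquad T_{N+1}=\tfrac12(HT_NH^*+H^*T_NH).
\end{equation}
The vectors $e_x$, $x\in\mathcal B_n$, form a basis by Vandermonde's determinant. Hence $T_0$ is positive definite, and $\lambda_{\min}(T_0)I\le T_N\le nI$ for all $N$. This bound justifies the infinite sums below. Put
$$
u_N(x)=e_x^*T_N^{-1}e_x-1 .
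$$
This function is even because $T_N$ is real.

\begin{lemma}\label{lemmax}~
\begin{itemize}
\item[(i)] If $0\le N'\le N$ and $N-N'$ is even, then $\tr(T_N^{-1}T_{N'})\le n$.
\item[(ii)] If $n+N$ is odd and $2m+1\le n$, then $\sum_{|k|\le m}u_N(k)\le0$.
\item[(iii)] If $n+N$ is odd, $k\in\Z$ and $4|k|\le n$, then $u_N(k)\le0$.
\end{itemize}
If the design is not equidistant and $N>n$, the inequalities in (ii) and (iii) are strict.
\end{lemma}

Part (i) is a relative of the Schur product inequality of Vyb\'iral (2020), which gives lower bounds for quadrature rules with arbitrary weights.

\medskip\noindent{\bf Proof.}
By \eqref{rec} and convexity of the inverse,
\begin{equation}\label{conv}
T_{N+1}^{-1}\le\tfrac12(HT_N^{-1}H^*+H^*T_N^{-1}H).
\end{equation}
Multiplying by $T_{N'}$ and taking traces gives $\tr(T_{N+1}^{-1}T_{N'})\le\tr(T_N^{-1}T_{N'+1})$. Repeating this step until the two indices meet proves (i).

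Inequality \eqref{conv} also shows that $u_N$ is a subsolution of the discrete heat equation:
\begin{equation}\label{heat}
u_{N+1}(x)\le\tfrac12\big\{u_N(x-\tfrac12)+u_N(x+\tfrac12)\big\}.
\end{equation}
For $0\le p\le n$ with $p\equiv n+N\pmod2$ put $U_N(p)=\sum_{x\in\mathcal B_p}u_N(x)$. Counted with multiplicity, the union of $\mathcal B_p-\frac12$ and $\mathcal B_p+\frac12$ equals the union of $\mathcal B_{p+1}$ and $\mathcal B_{p-1}$. Therefore
\begin{equation}\label{heatU}
U_{N+1}(p)\le\tfrac12\{U_N(p+1)+U_N(p-1)\}\qquad(0<p<n).
\end{equation}
The initial and boundary values are as follows.
\begin{itemize}
\item $U_0(p)=0$. Indeed, $T_0=AA^*$ for the invertible matrix $A=(e_x)_{x\in\mathcal B_n}$. Thus $A^*T_0^{-1}A=I$, and $u_0$ vanishes on $\mathcal B_n\supset\mathcal B_p$.
\item $U_N(0)=0$, as an empty sum.
\item $U_N(n)=\tr(T_N^{-1}T_0)-n\le0$ by (i), since $N$ is even in this case.
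\end{itemize}
Induction on $N$ gives $U_N(p)\le0$ throughout. The choice $p=2m+1$ proves (ii), and also (iii) for $k=0$.

For the remaining part of (iii) consider $U_N(p,p')=U_N(p)-U_N(p')$, where $0\le p'\le p$, $p+p'\le n$ and $p\equiv p'\equiv n+N\pmod2$. This quantity is nonpositive if $N=0$, if $p'=0$, or if $p'=p$. If $0<p'<p$, summing \eqref{heat} over $\mathcal B_p\setminus\mathcal B_{p'}$ gives
\begin{equation}\label{heatW}
U_{N+1}(p,p')\le\tfrac12\{U_N(p+1,p'-1)+U_N(p-1,p'+1)\}.
\end{equation}
Both pairs on the right are admissible, because $p+p'$ is unchanged and $p-p'\ge2$. By induction $U_N(p,p')\le0$. For $1\le k\le n/4$ we obtain $2u_N(k)=U_N(2k+1,2k-1)\le0$.

It remains to prove strictness. Let $N\ge2$ be even and suppose that $U_N(n)=0$. Then $\tr(T_N^{-1}T_0)=\tr(T_{N-1}^{-1}T_1)$. Since $T_0$ is positive definite, \eqref{conv} is an equality at this step, so $HT_{N-1}H^*=H^*T_{N-1}H$. This means that
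$$
\sin(n\pi(t_i-t_j))\cos(\pi(t_i-t_j))=0\qquad\text{for all }i,j .
$$
Every difference $t_i-t_j$ thus lies in $\frac1n\Z$ or equals $\pm\frac12$. For even $n$ all differences lie in $\frac1n\Z$. For odd $n$ the same is true, because a third design point would be antipodal to neither member of an antipodal pair. Hence the design is equidistant.

For any other design we therefore have $U_N(n)<0$ for all even $N\ge2$. For $0\le p'<p$ and $N>n$, iterating \eqref{heatW} and \eqref{heatU} gives
$$
U_N(p,p')\le2^{-p'}U_{N-p'}(p+p')\le2^{-(n-p)}U_{N-n+p}(n)<0 .
$$
This covers both (ii) and (iii). \hfill$\Box$

\subsection{Proofs of Theorem \ref{info} and Corollary \ref{cortrunc}}

Let $\iota=0$ if $n$ is odd and $\iota=1$ if $n$ is even. Put $F_r=T_{2r+\iota}$ for $r=0,1,\dots$, and $F_\infty=I$. With $z_j=\cos^2(\pi j/n)$, define $h_p\ge0$ by
$$
\sum_{p\ge0}h_px^p=\prod_{j=1}^\nu(1-z_jx)^{-1},
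$$
and let $h_p=0$ for $p<0$. The next lemma is a version, with simple nodes, of the interpolation argument of Cohn and Kumar (2007).

\begin{lemma}\label{lemdec}
For a kernel \eqref{classK} we have $\lambda_0^{[n]}\ge\lambda_1^{[n]}\ge\dots\ge\lambda_\nu^{[n]}$ and
\begin{equation}\label{dec}
\sum_{l\in\Z}\lambda_le_le_l^*=\sum_{|l|<\nu}\big(\lambda_l^{[n]}-\lambda_\nu^{[n]}\big)e_le_l^*+\sum_{r\ge0}d_rF_r,
\end{equation}
where
\begin{equation}\label{dr}
d_r=2^{1-n}\sum_{p\ge0}c_{\nu+r+p}h_p\ \ge\ 2^{1-n}c_{\nu+r},\qquad\sum_{r\ge0}d_r=\lambda_\nu^{[n]} .
\end{equation}
\end{lemma}

\noindent{\bf Proof.}
By linearity and nonnegativity it suffices to treat $K=z^N$, where $z=\cos^2(\pi t)$. The product formula for $\sin(n\pi t)/\sin(\pi t)$ gives $C_\iota(t)=2^{n-1}\prod_{j=1}^\nu(z-z_j)$. Division with remainder yields
$$
z^N=2^{1-n}\sum_{r\ge0}h_{N-\nu-r}C_{2r+\iota}(t)+\sum_{|l|<\nu}g_l\varphi_l(t),
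$$
since the remainder has degree less than $\nu$ in $z$. Apply to this identity the functional $K\mapsto\frac1n\sum_{j=0}^{n-1}K(j/n)\varphi_{-l}(j/n)=\lambda_l^{[n]}$. It maps each $C_{2r+\iota}$ to $1$. Hence $\lambda_l^{[n]}=g_l+\sum_rd_r$ for $|l|\le\nu$, where $g_{\pm\nu}=0$. This proves \eqref{dec} and \eqref{dr}.

Let $\nabla_l=\lambda_l^{[n]}-\lambda_{l+1}^{[n]}$. For $N=0$ we have $\nabla_0,\dots,\nabla_{\nu-1}\ge0$. Increasing $N$ by one replaces $\nabla_l$ by $\frac14\nabla_{l-1}+\frac12\nabla_l+\frac14\nabla_{l+1}$. Since $\nabla_{-1}=-\nabla_0$ and $\nabla_\nu\in\{0,-\nabla_{\nu-1}\}$, nonnegativity is preserved. \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem \ref{info}.}
Put $d_\infty=\sigma^2/n$ and $g_l=v_l-v_\nu\ge0$. By Lemma \ref{lemdec},
\begin{equation}\label{sigdec}
\Sigma=\sum_{|l|<\nu}g_le_le_l^*+\sum_{r\le\infty}d_rF_r,\qquad v_k=g_k+\sum_{r\le\infty}d_r\quad(|k|\le\nu).
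\end{equation}
For every $\mu$ we have $|\mu^*e_k|^2\ge2\operatorname{Re}\mu^*e_k-1$, and \eqref{var} gives $\mu^*F_r\mu\ge2\operatorname{Re}\mu^*e_k-e_k^*F_r^{-1}e_k$. Discarding the terms with $l\ne k$ in \eqref{sigdec}, we obtain
$$
\mu^*\Sigma\mu\ge v_k(2\operatorname{Re}\mu^*e_k-1)-\sum_{r<\infty}d_ru_{2r+\iota}(k).
$$
The choice $\mu=v_k\Sigma^{-1}e_k$ yields
$$
v_k^2I_k-v_k\le\sum_{r<\infty}d_ru_{2r+\iota}(k).
$$
Now \eqref{infoa} and \eqref{infob} follow from Lemma \ref{lemmax}. Since $d_r>0$ for infinitely many $r$, they are strict unless the design is equidistant. \hfill$\Box$

\medskip
Note that \eqref{infoa} only used the representation \eqref{sigdec} with nonnegative coefficients.

\medskip\noindent{\bf Proof of Corollary \ref{cortrunc}.}
In (a), the minimal MISE for a given design exceeds the stated bound by
$$
\sum_{|k|\le m}(s_k/V_k)^2\big(V_k-V_k^2e_k^*\Gamma^{-1}e_k\big).
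$$
Apply Theorem \ref{info} to the kernel $K_f+K$, using \eqref{infoa} in the first case and \eqref{infob} with summation by parts in the second. In (b) we have $\mu_k^*e_k=1$. Hence $\mu_k^*\Sigma\mu_k\ge1/I_k\ge2v_k-v_k^2I_k$ by \eqref{cs}, and \eqref{infob} applies. At an equidistant design the bound is attained by $\tilde\theta_k$. \hfill$\Box$

\subsection{Two lemmas on Gaussian mixtures}

Let $\Theta_a=\sum_le^{-al^2}\varphi_l$. Jacobi's triple product reads
\begin{align}
\Theta_a(t)&=\prod_{j\ge1}(1-e^{-2ja})\big(1+2e^{-(2j-1)a}\cos(2\pi t)+e^{-(4j-2)a}\big)\label{jacobi}\\
&=\Theta_a(\tfrac12)\prod_{j\ge1}\big(1+\gamma_j(a)\cos^2(\pi t)\big),\qquad\gamma_j(a)=\sinh^{-2}\big((j-\tfrac12)a\big).\label{jacobi2}
\end{align}
Thus $\Theta_a$ has the form \eqref{classK} with coefficients $c_N(a)>0$, and the mixture \eqref{mix} has $c_N=\int c_N(a)\rho(da)$. By \eqref{jacobi}, $\Theta_a(\frac12)$ is increasing in $a$. Poisson summation gives
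\begin{equation}\label{poisson}
\sum_{j\in\Z}e^{-b(x+j)^2}=\sqrt{\pi/b}\ \Theta_{\pi^2/b}(x).
\end{equation}

We also use a standard property of the likelihood ratio order [see Karlin (1968)]. Let $\rho\preceq\rho'$ be nonzero, and let $\phi>0$ and $\psi\ge0$ be integrable. Then
\begin{equation}\label{lr}
\frac{\int\psi\,d\rho'}{\int\phi\,d\rho'}\le\frac{\int\psi\,d\rho}{\int\phi\,d\rho}\qquad\text{if }\psi/\phi\text{ is nonincreasing},
\end{equation}
and the inequality is reversed if $\psi/\phi$ is nondecreasing. To see this, integrate the product $\{\psi(a)\phi(b)-\psi(b)\phi(a)\}\{g(a)g'(b)-g(b)g'(a)\}$ over $a<b$.

From now on assume the conditions of Theorem \ref{main}. The sequence $(s_l^2)$ is a Gaussian mixture with mixing measure $\rho_f*\rho_f$. Put
$$
q_k=\sum_{j\in\Z}s_{k+jn}^2,\qquad w_k=q_k/V_k^2 .
$$
After multiplying $f$ and the errors by a common constant we may assume that $V_\nu=1$. We write $c=q_\nu=w_\nu>0$. With the matrix $E=(e_l)_{|l|<\nu}$, Lemma \ref{lemdec} gives
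\begin{equation}\label{twodec}
\begin{aligned}
\Gamma&=EGE^*+F, & G&=\diag(V_l-1), & F&=\sum_{r\le\infty}d_rF_r,\\
W&=EG'E^*+cF', & G'&=\diag(q_l-c), & F'&=\sum_{r<\infty}d'_rF_r .
\end{aligned}
\end{equation}
Here $F$ and $F'$ are convex combinations, and $d_r,d_r'>0$ for all finite $r$.

\begin{lemma}\label{lemlr}
$\tr(F^{-1}F')\le n$.
\end{lemma}

\noindent{\bf Proof.}
We first show that $d'_r/d_r$ is nonincreasing in $r$. By \eqref{jacobi2}, $c_{N+1}(a)/c_N(a)$ is the ratio of consecutive elementary symmetric functions of the summable sequence $(\gamma_j(a))$. As a function of one variable $\gamma_j$, this ratio equals
$$
\frac{\mathcal E_{N+1}+\gamma_j\mathcal E_N}{\mathcal E_N+\gamma_j\mathcal E_{N-1}},
$$
where $\mathcal E_N$ is the $N$th elementary symmetric function of the other variables. It is nondecreasing in $\gamma_j$ by Newton's inequality $\mathcal E_N^2\ge\mathcal E_{N-1}\mathcal E_{N+1}$. Each $\gamma_j(a)$ decreases in $a$. Hence, for $a<b$, we have $(c_N(b))_N\preceq(c_N(a))_N$ as measures on the integers.

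Let $d_r(a)$ be the coefficients \eqref{dr} for $\Theta_a$. Then
$$
\frac{d_{r+1}(a)}{d_r(a)}=\frac{\sum_{p\ge0}c_{\nu+r+p}(a)h_{p-1}}{\sum_{p\ge0}c_{\nu+r+p}(a)h_p}.
$$
For $n\ge3$ the sequence $(h_p)_{p\ge0}$ is positive and log-concave, being a convolution of geometric sequences. So $h_{p-1}/h_p$ is nondecreasing, and the reversed form of \eqref{lr} shows that $d_{r+1}(a)/d_r(a)$ is nonincreasing in $a$. For $n=2$ this is immediate from $d_r(a)=c_{r+1}(a)/2$.

Now apply \eqref{lr} with $\psi(a)=d_{r+1}(a)$ and $\phi(a)=d_r(a)$. By \eqref{order}, the ratio $\int\psi\,d\rho/\int\phi\,d\rho$ for $\rho=\rho_f*\rho_f$ is at most the ratio for $\rho_f$. If $\rho_\varepsilon\ne0$, the latter is at most the ratio for $\rho_\varepsilon$. Since $d_r=\int d_r(a)(\rho_f+\rho_\varepsilon)(da)$, it follows that $d'_{r+1}/d'_r\le d_{r+1}/d_r$, as claimed.

Next fix a finite $j$ and write $F=\omega F_{\le}+(1-\omega)F_>$. Here $\omega=\sum_{r\le j}d_r\in(0,1)$, and $F_\le$ and $F_>$ are convex combinations of the $F_r$ with $r\le j$ and $r>j$, respectively. Convexity of the inverse, Lemma \ref{lemmax}(i) and $\tr F_r=n$ give $\tr(F_>^{-1}F_\le)\le n$. The eigenvalues $x_1,\dots,x_n>0$ of $F_>^{-1}F_\le$ thus have mean at most one. By Jensen's inequality and monotonicity,
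$$
\tr(F^{-1}F_\le)=\sum_{i=1}^n\frac{x_i}{1-\omega+\omega x_i}\le n .
$$
In other words, $\sum_{r\le j}d_r\{\tr(F^{-1}F_r)-n\}\le0$ for every $j$. Summation by parts against the nonincreasing positive sequence $d_r'/d_r$ proves the lemma. \hfill$\Box$

\begin{lemma}\label{lemmon}
$V_0>V_1>\dots>V_\nu$ and $w_0\ge w_1\ge\dots\ge w_\nu$.
\end{lemma}

\noindent{\bf Proof.}
Let $\vartheta_a(x)=\sum_je^{-an^2(x+j)^2}$, so that $s_k^{[n]}=\int\vartheta_a(k/n)\rho_f(da)$. Fix $0<x<\frac12$ and put $\tau=\pi^2/(an^2)$. By \eqref{poisson} and \eqref{jacobi},
$$
\ell_a(x):=-\frac{\partial}{\partial x}\log\vartheta_a(x)=2\pi\sin(2\pi x)\sum_{j\ge1}\phi\big((2j-1)\tau\big)>0,
$$
where $\phi(u)=1/\{\cosh u+\cos(2\pi x)\}$.

We claim that $\ell_a(x)/a$ is nondecreasing in $a$. The Hadamard factorization of the entire function $1/\phi$ gives
$$
\phi(u)=\phi(0)\prod_{j\in\Z}\Big(1+\frac{u^2}{4\pi^2(j+\frac12+x)^2}\Big)^{-1}=\phi(0)\,\mathbb{E}\big[e^{-\zeta u^2}\big],
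$$
where $\zeta$ is a sum of independent exponential variables with summable means. By \eqref{poisson},
$$
\tau\sum_{j\ge1}e^{-\zeta(2j-1)^2\tau^2}=\tfrac14\sqrt{\pi/\zeta}\ \Theta_{\pi^2/(4\zeta\tau^2)}(\tfrac12),
$$
which decreases in $\tau$. Since $\tau$ is proportional to $1/a$, the claim follows. Consequently $\ell_a$ increases in $a$, and $\ell_{a+b}\ge\ell_a+\ell_b$.

Put $\chi_{ab}=\vartheta_{a+b}/(\vartheta_a\vartheta_b)$. For $0\le x<x'\le\frac12$ we have the following three facts.
\begin{itemize}
\item[(1)] The ratio $\vartheta_a(x')/\vartheta_a(x)$ is less than one and decreases in $a$, because $\ell_a$ is positive and increases in $a$.
\item[(2)] $\chi_{ab}(x')\le\chi_{ab}(x)$, because $\ell_{a+b}\ge\ell_a+\ell_b$.
\item[(3)] $\chi_{ab}(x)$ is nondecreasing in $a$ and in $b$, because the Laplace transform $a\mapsto\vartheta_a(x)$ is log-convex.
\end{itemize}
By (1), $s_k^{[n]}$ and $V_k$ are strictly decreasing for $0\le k\le\nu$. Let $\pi_x$ be the probability measure proportional to $\vartheta_a(x)\rho_f(da)$. Then
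$$
\frac{q_k}{(s_k^{[n]})^2}=\iint\chi_{ab}(x)\,\pi_x(da)\,\pi_x(db),\qquad x=k/n .
$$
By (1), $\pi_x$ is stochastically decreasing in $x$. Hence (2) and (3) show that this expression is nonincreasing in $k$.

Finally, (1), \eqref{lr} and $\rho_\varepsilon\preceq\rho_f$ show that $\lambda_k^{[n]}/s_k^{[n]}$ is nondecreasing. So is $\sigma^2/s_k^{[n]}$. Therefore $s_k^{[n]}/V_k$ is nonincreasing, and the assertion for $w_k$ follows. \hfill$\Box$

\subsection{Proof of Theorem \ref{main}}

By \eqref{risk} we have to show that $\tr(\Gamma^{-1}W)\le\sum_ls_l^2/V_l$, with strict inequality unless the design is equidistant. We use \eqref{twodec}.

Call a diagonal matrix indexed by $|l|<\nu$ \emph{monotone} if its entries are a nonnegative, nonincreasing function of $|l|$. Convexity of the inverse and Lemma \ref{lemmax}(ii) show that every monotone $D$ satisfies
\begin{equation}\label{mono}
\tr(DE^*F^{-1}E)\le\tr D,\qquad\tr(DE^*F'^{-1}E)\le\tr D .
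\end{equation}
These inequalities are strict if $D\ne0$ and the design is not equidistant. Define
\begin{gather*}
B=\diag(1/V_l),\qquad S=(I-B)^{1/2},\qquad D=\diag(w_l-c),\\
M=E^*F^{-1}E,\qquad\Delta=M-I,\qquad Z=(B+SMS)^{1/2}=(I+S\Delta S)^{1/2}.
\end{gather*}
The matrix $Z$ is positive definite. By Lemma \ref{lemmon}, $S^2$ and $D$ are monotone and $S\ne0$. Since $G=SB^{-1}S$, Woodbury's formula gives
\begin{equation}\label{wood}
\Gamma^{-1}=F^{-1}-XX^*,\qquad X=F^{-1}ESZ^{-1}.
\end{equation}
We bound the two terms of $\tr(\Gamma^{-1}W)=\tr(G'E^*\Gamma^{-1}E)+c\tr(\Gamma^{-1}F')$ separately.

\smallskip\noindent\emph{The first term.}
The matrix $R=SZ^{-2}S$ satisfies $R=S^2-S^2\Delta R$. Hence $MR=S^2+B\Delta R$ and, by taking adjoints, $RM=S^2+R\Delta B$. It follows from \eqref{wood} that
$$
E^*\Gamma^{-1}E=M-MRM=B+B(\Delta-\Delta R\Delta)B .
$$
Moreover,
$$
BG'B=D+cS(I+B)S,\qquad S(\Delta-\Delta R\Delta)S=I-Z^{-2}.
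$$
We have $\tr(D\Delta)\le0$ by \eqref{mono}, and $\tr(D\Delta R\Delta)\ge0$. Therefore
\begin{equation}\label{first}
\tr(G'E^*\Gamma^{-1}E)\le\tr(G'B)+c\tr\{(I+B)(I-Z^{-2})\}.
\end{equation}

\noindent\emph{The second term.}
Applying \eqref{var} to the columns of $X$ and $ES$ gives
$$
\tr(X^*F'X)\ge2\operatorname{Re}\tr(SE^*X)-\tr(S^2E^*F'^{-1}E).
$$
Here $SE^*X=SMSZ^{-1}=Z-BZ^{-1}$, and the last trace is at most $\tr(I-B)$ by \eqref{mono}. With \eqref{wood} and Lemma \ref{lemlr} we obtain
\begin{equation}\label{second}
\tr(\Gamma^{-1}F')\le n-2\tr(Z-BZ^{-1})+\tr(I-B).
\end{equation}
This inequality is strict unless the design is equidistant.

\smallskip\noindent\emph{Conclusion.}
Adding \eqref{first} and $c$ times \eqref{second}, and rearranging, gives
\begin{align*}
\tr(\Gamma^{-1}W)\le{}&\tr\{(G'+cI)B\}+c(n-2\nu+1)\\
&-c\tr(Z^{-2}+2Z-3I)-c\tr\{B(I-Z^{-1})^2\}.
\end{align*}
Both traces in the second line are nonnegative, the first because $z^{-2}+2z\ge3$ for $z>0$. Exactly $n-2\nu+1$ residue classes modulo $n$ are not represented by $|l|<\nu$, and $q_k/V_k=c$ on each of them. The first line therefore equals
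$$
\sum_{k=0}^{n-1}\frac{q_k}{V_k}=\sum_{l\in\Z}\frac{s_l^2}{V_l}.
$$
This proves \eqref{bound}, with strict inequality for every design which is not equidistant.

For an equidistant design $\Gamma e_l=V_le_l$. The best linear estimator of $\theta_l$ is then $(s_l/V_l)\tilde\theta_l$, and the bound is attained. In the Gaussian case the best linear estimator is the conditional expectation, which is optimal among all estimators. \hfill$\Box$

\medskip\noindent{\bf Proof of Remark \ref{rem41}(3).}
The decomposition of $\Gamma$, the monotonicity of $S^2$ and the first inequality in \eqref{mono} only require $K_f+K\in\mathcal K$. We have $\det\Gamma=\det F\cdot\det Z^2\cdot\prod_{k=0}^{n-1}V_k$. Here $\det F\le1$ since $\tr F=n$, and $\log\det Z^2\le\tr(S^2\Delta)\le0$. \hfill$\Box$

\subsection{Proof of Theorem \ref{minimax}}

Since $4m\le n$, the inequalities \eqref{cs} and \eqref{infoa} give $\mu_k^*\Sigma\mu_k\ge v_k|\eta_k|^2$. The integrated variance of $\check f$ is thus at most that of $\hat f$.

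It remains to compare the biases. Let $R_{kl}=\mu_k^*e_l-\delta_{kl}$. For $\check f$ the corresponding quantity is $\check R_{kl}=\eta_k\mathbf 1\{l\equiv k\bmod n\}-\delta_{kl}$. We may assume that the maximal integrated squared bias of $\hat f$ is finite, and we denote it by $Q\kappa_0$. The ball contains all constants, so $R_{k0}=0$ for all $k$. Hence $\eta_0=1$ and $\check R_{k0}=0$. In particular, the variance inequality for $k=0$ is strict unless the design is equidistant.

Fix $\kappa>\kappa_0$. Treating real and imaginary parts of $f$ separately, we have for all complex sequences $\theta$ for which the right hand side is finite
\begin{equation}\label{bias}
\sum_{|k|\le m}\Big|\sum_{l\ne0}R_{kl}\theta_l\Big|^2+\sum_{|l|>m}|\theta_l|^2\le\kappa\sum_l|l|^{2\beta}|\theta_l|^2 .
\end{equation}
The same inequality holds with $\kappa_0$, and so $\kappa>\kappa_0\ge(m+1)^{-2\beta}$. Define
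$$
\omega_l=|l|^{-2\beta}\quad(0<|l|\le m),\qquad\omega_l=(|l|^{2\beta}-\kappa^{-1})^{-1}\quad(|l|>m).
$$
Then \eqref{bias} is equivalent to
\begin{equation}\label{bias2}
\sum_{|k|\le m}\Big|\sum_{l\ne0}R_{kl}\theta_l\Big|^2\le\kappa\sum_{l\ne0}|\theta_l|^2/\omega_l .
\end{equation}
The choice $\theta_l=\omega_l\overline{R_{kl}}$ shows that
\begin{equation}\label{row}
\sum_{l\ne0}\omega_l|R_{kl}|^2\le\kappa\qquad(|k|\le m).
\end{equation}

We next show that, for sufficiently large $\omega_0$, the matrix $\sum_l\omega_le_le_l^*$ has a representation \eqref{sigdec} with nonnegative coefficients. For $|l|>m$ we have $\omega_l=\sum_{j\ge1}\kappa^{1-j}|l|^{-2\beta j}$, and $|l|^{-2\beta j}$ is a constant multiple of $\int_0^\infty e^{-al^2}a^{\beta j-1}da$. Hence $\omega_l=\int e^{-al^2}\rho(da)$ for $|l|>m$ and some nonnegative measure $\rho$. Put $c_N=\int c_N(a)\rho(da)$. As $\cos^{2N}(\pi t)$ has no frequencies beyond $N$, the kernel
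$$
K_0(t)=\sum_{N>m}c_N\cos^{2N}(\pi t)
$$
has Fourier coefficients $\omega_l$ for $|l|>m$. The coefficients of $\cos^{2N}(\pi t)$ outside $[-m,m]$ have a sum which is bounded away from zero for $N>m$. Summability of $\omega$ thus implies $\sum_{N>m}c_N<\infty$, and $K_0\in\mathcal K$.

Since $m<\nu$, Lemma \ref{lemdec} for $K_0$ gives \eqref{dec} with $\omega$ in place of $\lambda$. It also gives $\omega_l^{[n]}\ge\omega_\nu^{[n]}$ for $m<|l|<\nu$. For $l=0$ this inequality holds by the choice of $\omega_0$. For $0<l\le m$ we compare
$$
\omega_l^{[n]}=\omega_l+\sum_{j\ge1}(\omega_{jn-l}+\omega_{jn+l}),\qquad
\omega_\nu^{[n]}=\omega_\nu+\omega_{n-\nu}+\sum_{j\ge1}(\omega_{jn+\nu}+\omega_{jn+n-\nu}).
$$
As $\omega_j$ decreases for $j>m$, it suffices that $\omega_m\ge2\omega_\nu$. This follows from
$$
\nu\ge\{(m+1)^{2\beta}+2m^{2\beta}\}^{1/(2\beta)} .
$$
The right hand side is at most $2m+1$ if $\beta\ge1$, and at most $3m+1$ if $\beta>\frac12$. The condition therefore holds under either assumption on $n$.

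The proof of \eqref{infoa} now applies to $\sum_l\omega_le_le_l^*$. Together with \eqref{cs} it gives $\sum_l\omega_l|\mu_k^*e_l|^2\ge\omega_k^{[n]}|\eta_k|^2$, that is,
$$
\sum_{l\ne k}\omega_l|R_{kl}|^2\ge\sum_{l\ne k}\omega_l|\check R_{kl}|^2 .
$$
Since $R_{kk}=\check R_{kk}$ and $R_{k0}=\check R_{k0}=0$, the bound \eqref{row} also holds for $\check R$. The rows of $\check R$ are supported on distinct residue classes modulo $n$. The Cauchy--Schwarz inequality within each class gives \eqref{bias2}, and hence \eqref{bias}, for $\check R$. The maximal integrated squared bias of $\check f$ is thus at most $Q\kappa$. Letting $\kappa\downarrow\kappa_0$ completes the proof. \hfill$\Box$

\end{document}
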